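\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\step}[2]{\medskip\noindent{\bf Step #1.} {\it #2}}
\newcommand{\rem}{\medskip\noindent{\bf Remark.} }

\title{Identifying an Alien Predator Population\\ by Regional Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of a diffusive prey--predator model with nonlocal predation is determined by the success or failure of regional controls. The habitat is a smooth bounded planar domain and the removal rate is fixed. We assume that the principal eigenvalue of the linearized predator operator is negative without control, and positive when the whole area available for trials is treated. If this area is the habitat, we prove that the list of successful regions determines the operator up to passage to its adjoint. The interaction may be any positive operator bounded on $L^2$ and $L^\infty$. This solves an inverse problem of Donsker--Varadhan type from yes/no data.

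If the interaction kernel is positive, real-analytic and nondegenerate (a Gaussian, for instance), then trials inside one connected subregion suffice, and they also determine the shape of the habitat. The mortality need only be bounded. When success means exceeding a suitable prescribed decay rate, the subregion may be arbitrarily small. For merely smooth kernels we show that this local statement fails, and that no fixed number of small treatment sites is enough.
\end{abstract}

{\bf Keywords:} Regional control; zero-stabilization; principal eigenvalue; inverse problem; prey--predator system; SIR system.

\section{Setting of the problem}

Let $\Omega\subset\R^2$ be a bounded connected open set with $C^\infty$ boundary. Ani\c{t}a, Capasso and Dimitriu \cite{ACD} model a native prey of density $h$, and an alien predator of density $p$ that is removed at the rate $\gamma>0$ in an open set $\omega\subset\Omega$, by the system
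\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
\partial_t h-d_0\Delta h=r(x)h-\rho(x)h^2-h\,Bp, & x\in\Omega,\ t>0,\\
\partial_t p-d\Delta p=-a(x)p+c_0h\,Bp-\gamma\chi_\omega(x)p, & x\in\Omega,\ t>0,\\
\partial_\nu h=\partial_\nu p=0, & x\in\partial\Omega,\ t>0,\\
h(\cdot,0)=h_0,\quad p(\cdot,0)=p_0, & x\in\Omega .
\end{array}\right.
\end{equation}
We keep their hypotheses.
\begin{itemize}
\item[{\bf (A1)}] The constants $d_0,d,c_0$ are positive and $r,\rho,a,h_0,p_0\in L^\infty(\Omega)$. The functions $r,\rho$ have positive lower bounds. The functions $h_0,p_0$ are nonnegative and neither vanishes identically.
\item[{\bf (A2)}] The linear operator $B$ is bounded on $L^2(\Omega)$ and on $L^\infty(\Omega)$, and preserves nonnegativity.
\end{itemize}
The main examples are the following.

\medskip
CASE 1. $B$ is multiplication by a bounded nonnegative function (local predation).

\medskip
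CASE 2. $(Bp)(x)=\int_\Omega\kappa(x,y)p(y)\,dy$, with $\kappa$ bounded and nonnegative. If $h$ and $p$ are read as susceptibles and infectives, this is Kendall's force of infection \cite{Ken}.

\medskip
Let $K$ be the positive equilibrium of the prey in the absence of predators. It is continuous and positive on $\overline\Omega$. Linearizing the predator equation at $(K,0)$ gives the operator
\begin{equation}\label{A}
A=-d\Delta+a-c_0KB,\qquad D(A)=\{\psi\in H^2(\Omega);\ \partial_\nu\psi=0\},
\end{equation}
which in general is not self-adjoint. Denote by $\lambda^\omega_\gamma(A)$ the principal eigenvalue of $A+\gamma\chi_\omega$. If it is positive, then $p(\cdot,t)\to0$ uniformly \cite[Theorem 1.1]{ACD}. If it is negative, the control fails (Lemma \ref{L3} in the Appendix).

To apply this criterion, or to optimize $\omega$ as in \cite{ACD}, one has to know $A$. For a newly arrived species the kernel and the mortality are usually unknown, and what can be observed is whether a campaign has worked. We therefore ask which features of $A$ affect the outcome of regional controls, and whether they can be recovered from the outcomes.

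One feature cannot be recovered. The adjoint $A^*$, in which the direction of every nonlocal displacement is reversed, has the same principal eigenvalues as $A$. We shall prove that nothing else is lost.

\medskip\noindent
{\bf Definition.} Fix $\gamma>0$, $\mu\in\R$ and a nonempty connected open set $U$, the {\it trial area}. Consider two models, with operators $A_1,A_2$ and habitats $\Omega_1,\Omega_2\supset U$, such that
\begin{equation}\label{H}
\lambda^\emptyset_\gamma(A_i)<\mu<\lambda^U_\gamma(A_i),\qquad i=1,2 .
\end{equation}
They are {\it indistinguishable in $U$ at level $\mu$} if there is no open set $\omega\subset U$ for which one of the numbers $\lambda^\omega_\gamma(A_1)$, $\lambda^\omega_\gamma(A_2)$ is larger than $\mu$ and the other is smaller than $\mu$.

\medskip
Condition \eqref{H} says that the outcome of a trial is not decided in advance. The basic case is $\mu=0$. Under \eqref{H}, two models are indistinguishable at level $0$ as soon as the two nonlinear systems \eqref{sys}, with any data satisfying (A1), give $p\to0$ for the same regions $\omega\subset U$.

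\begin{theorem}\label{T1}
Let two models on the same habitat $\Omega$ satisfy {\rm(A1)}, {\rm(A2)}, and \eqref{H} with $U=\Omega$. The following are equivalent:
\begin{itemize}
\item[{\rm(i)}] the models are indistinguishable in $\Omega$ at level $\mu$;
\item[{\rm(ii)}] $A_2=A_1$ or $A_2=A_1^*$;
\item[{\rm(iii)}] $\lambda^\omega_{\gamma'}(A_1)=\lambda^\omega_{\gamma'}(A_2)$ for every open $\omega\subset\Omega$ and every $\gamma'>0$.
\end{itemize}
\end{theorem}

In CASE 2, statement (ii) means that the diffusivities agree, the mortalities agree, and the kernels $c_0K(x)\kappa(x,y)$ agree up to one global exchange of $x$ and $y$. The theorem also shows that the lack of self-adjointness in \cite{ACD} cannot be removed. Under \eqref{H}, if $KB$ is not self-adjoint, then no self-adjoint model has the same eradicating regions.

The purpose of regional control is to act on a small part of the habitat, so it is natural to confine the trials as well. This is possible in CASE 2 under the following hypothesis.
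\begin{itemize}
\item[{\bf (A3)}] $\kappa$ is the restriction of a positive real-analytic function on $\R^2\times\R^2$ which is {\it nondegenerate}: if $w\in L^2(\R^2)$ has compact support and $\int\kappa(\cdot,y)w(y)\,dy\equiv0$ or $\int\kappa(x,\cdot)w(x)\,dx\equiv0$, then $w=0$.
\end{itemize}
Every kernel $J(x-y)$ with $J$ positive, integrable and real-analytic satisfies (A3). Indeed, $J*w=0$ forces the entire function $\widehat w$ to vanish near the origin. This covers Gaussians with any mean and covariance, and the heavy-tailed kernels $(1+|x-y|^2)^{-s}$, $s>1$.

\begin{theorem}\label{T2}
Let two models of CASE 2 satisfy {\rm(A1)}, {\rm(A3)} and \eqref{H}, and let them be indistinguishable in $U$ at level $\mu$. Then $\Omega_1=\Omega_2$, and $A_2=A_1$ or $A_2=A_1^*$.
\end{theorem}

Here the habitat, the diffusivity, the kernel, the mortality and the prey equilibrium are all unknown, and no analyticity is asked of $a$ or $K$. One always has $\lambda^\emptyset_\gamma<\lambda^U_\gamma$ (Lemma \ref{L2}), so admissible levels $\mu$ exist however small $U$ is. Thus, within the class (A3), local trials determine the principal eigenvalue of {\it every} region of the habitat. In particular they determine the cheapest regions with positive eigenvalue, for the area and perimeter cost of \cite{ACD} or for any other cost depending only on the region.

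The last theorem shows that (A3) cannot be replaced by smoothness, and that Theorem \ref{T1} does not follow from trials at a bounded number of small sites.

\begin{theorem}\label{T3}
Let $D$ be an open disc with $\overline D\subset\Omega$, and let $n\ge1$. There is $\varepsilon>0$ with the following property. Let $\mathcal O$ be the family of open sets $\omega\subset\Omega$ such that $\omega\cap D$ is covered by $n$ discs of radius $\varepsilon$. For every $\gamma>0$ and every nonempty $\omega_0\in\mathcal O$ there are two models of CASE 2, with smooth positive kernels, such that
$$A_2\notin\{A_1,A_1^*\},\qquad \lambda^\emptyset_\gamma(A_i)<0<\lambda^{\omega_0}_\gamma(A_i)\quad(i=1,2),$$
and $\lambda^\omega_\gamma(A_1)$, $\lambda^\omega_\gamma(A_2)$ have the same sign for all $\omega\in\mathcal O$.
\end{theorem}

Eigenvalue criteria for regional eradication are found in \cite{AFL,ACD}. The closest inverse result is due to Donsker and Varadhan \cite{DV}. They showed that a second order elliptic operator with smooth coefficients is determined, up to conjugation by a positive function and passage to the adjoint, by the principal eigenvalues of its perturbations by potentials. D\'avila and Topp \cite{DT} gave a version for operators of fractional type whose nonsymmetric part is generated by one scalar function. These works use the values of the eigenvalue, for potentials placed anywhere in the domain. We use only a sign, for indicator potentials of one fixed height, and in Theorem \ref{T1} no structure is imposed on $B$ beyond (A2).

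For nonnegative matrices, Delmas, Dronnier and Zitt \cite{DDZ} related the effective reproduction number to principal minors. Matrices with equal principal minors were studied by Hartfiel and Loewy \cite{HL,Loe}, and Loewy's theorem is an essential ingredient below. The idea that a nonlocal term carries information out of a small set comes from the fractional Calder\'on problem \cite{GSU} and from the control of equations with analytic kernels \cite{FLZ}. For the recovery of a local growth rate from density measurements, see \cite{CR}. To our knowledge, Theorems \ref{T1}--\ref{T3} are new.

Section 2 recovers a Green function on $U\times U$ from the trials, and deduces Theorem \ref{T1}. Section 3 passes from $U$ to the whole habitat and proves Theorem \ref{T2}. The counterexamples are in Section 4, and Section 5 contains final remarks. The Appendix collects the facts we need on Green functions and principal eigenvalues.

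\section{Proof of Theorem \ref{T1}}

Functions on $U$ are extended by zero, and $\langle\cdot,\cdot\rangle$ is the $L^2$ product. By \eqref{H} and Lemma \ref{L1}, the operators
$$G_i=(A_i-\mu+\gamma\chi_U)^{-1}$$
exist and are compact from $L^2(\Omega_i)$ into $C(\overline\Omega_i)$. Their kernels have positive lower bounds, and
\begin{equation}\label{green}
G_i(x,y)=\frac1{d_i}\Phi(x-y)+H_i(x,y),\qquad \Phi(x)=-\frac1{2\pi}\log|x|,
\end{equation}
with $H_i$ continuous on $\Omega_i\times\Omega_i$. We prove the following statement for a general trial area.

\begin{proposition}\label{P}
Let two models satisfy {\rm(A1)}, {\rm(A2)} and \eqref{H}, and let them be indistinguishable in $U$ at level $\mu$. Then $d_1=d_2$, and either $G_2(x,y)=G_1(x,y)$ on $U\times U$, or $G_2(x,y)=G_1(y,x)$ on $U\times U$.
\end{proposition}

We shall use two known results. The first is elementary: if $S$ is a positive operator on $C(\overline\Omega)$ and $\varphi\in C(\overline\Omega)$ is strictly positive, then iteration gives, for $t\ge0$,
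\begin{equation}\label{CW}
S\varphi\le t\varphi\ \Rightarrow\ \operatorname{spr}S\le t,\qquad S\varphi\ge t\varphi\ \Rightarrow\ \operatorname{spr}S\ge t,
\end{equation}
where $\operatorname{spr}$ is the spectral radius. The second is the following.

\medskip\noindent
{\bf Loewy's theorem} \cite{Loe}. {\it Let $M,M'$ be real $n\times n$ matrices, $n\ge4$, whose corresponding principal minors of all orders are equal. Assume that $M$ is irreducible and that, for every partition $\{1,\dots,n\}=X\cup Y$ with $|X|,|Y|\ge2$, one of the blocks $M[X,Y]$, $M[Y,X]$ has rank at least $2$. Then $M'$ or its transpose equals $EME^{-1}$ for an invertible diagonal matrix $E$.}

\medskip\noindent
{\it Proof of Proposition \ref{P}.} For $\eta\in L^\infty(U)$, $\eta\ge0$, let $R_i(\eta)$ be the spectral radius of $\varphi\mapsto G_i(\eta\varphi)$ on $C(\overline\Omega_i)$. It is nondecreasing and homogeneous of degree one in $\eta$. Hence it is continuous on the open convex cone
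$$\mathcal C=\{\eta\in L^\infty(U);\ \operatorname{ess\,inf}_U\eta>0\}.$$

\step{1}{$R_1=R_2$ on $\mathcal C$.}

For $\eta\in\mathcal C$, the map $\varphi\mapsto G_i(\eta\varphi)|_{\overline U}$ is compact and strongly positive on $C(\overline U)$. By the Krein--Rutman theorem \cite[Theorem 1.2]{Du}, its spectral radius is an algebraically simple eigenvalue with a positive eigenfunction $\varphi_i$. The eigenvalue equation extends $\varphi_i$ to a positive function on $\overline\Omega_i$, so by \eqref{CW} this eigenvalue is $R_i(\eta)$. Analytic perturbation theory \cite{Kato} then shows that $R_i$ is real-analytic along segments of $\mathcal C$.

Let $\omega\subset U$ be open, put $\eta_\omega=\gamma\chi_{U\setminus\omega}$, and let $\Psi$ be the principal eigenfunction of $A_i+\gamma\chi_\omega$. Then
$$G_i(\eta_\omega\Psi)=\Psi-\big(\lambda^\omega_\gamma(A_i)-\mu\big)G_i\Psi .$$
By \eqref{CW}, the numbers $1-R_i(\eta_\omega)$ and $\lambda^\omega_\gamma(A_i)-\mu$ have the same sign.

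Now let $\eta\in\mathcal C$ with $\eta\le\gamma$. There are finite unions $\omega_k\subset U$ of open dyadic squares such that $\eta_{\omega_k}\rightharpoonup\eta$ weakly-$*$. By compactness, $G_i(\eta_{\omega_k}\varphi_i)\to R_i(\eta)\varphi_i$ uniformly, so $R_i(\eta_{\omega_k})\to R_i(\eta)$ by \eqref{CW}. Indistinguishability therefore implies that
\begin{equation}\label{between}
\text{$1$ is never strictly between $R_1(\eta)$ and $R_2(\eta)$, for $\eta\in\mathcal C$, $\eta\le\gamma$.}
\end{equation}
By \eqref{H} we have $R_1(\gamma\chi_U)>1$. So $R_1(\eta_0)=1$ for some $\eta_0=t_0\chi_U$ with $0<t_0<\gamma$. If $\eta$ is close to $\eta_0$ and $R_1(\eta)\ne R_2(\eta)$, then $s\eta$ violates \eqref{between} for a suitable $s$ close to $1/R_1(\eta)$. Thus $R_1=R_2$ near $\eta_0$, and by analyticity on all of $\mathcal C$.

\step{2}{$d_1=d_2$, and the Green functions have the same principal minors.}

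Take distinct points $x_1,\dots,x_n\in U$. Let $M_i$ be the matrix with entries $G_i(x_j,x_k)$ for $j\ne k$ and $H_i(x_j,x_j)$ on the diagonal. For small $\varepsilon$, let $D_j\subset U$ be the closed disc of centre $x_j$ and radius $\varepsilon$, and let $\sigma_j=\chi_{D_j}/|D_j|$. Given $v,v'\in(0,\infty)^n$, set
$$\phi_1=G_1\Big(\sum_jv_j\sigma_j\Big),\qquad \phi_2=G_2\Big(\sum_jv'_j\sigma_j\Big).$$
We claim that it is impossible to have
\begin{equation}\label{forb}
\phi_2/v_j'<\phi_1/v_j\quad\text{on }D_j,\quad\text{for every }j .
\end{equation}
Indeed, put $\eta=\sum_jv_j\sigma_j/\phi_1$. Then $G_1(\eta\phi_1)=\phi_1$, so $R_1(\eta+t\chi_U)\ge1$ for all $t>0$. On the other hand, \eqref{forb} gives $\eta\phi_2\le(1-\delta)\sum_jv_j'\sigma_j$ for some $\delta>0$. Hence $G_2(\eta\phi_2)\le(1-\delta)\phi_2$, and $R_2(\eta+t\chi_U)<1$ for small $t>0$. This contradicts Step 1.

By \eqref{green}, as $\varepsilon\to0$ we have, uniformly on $D_j$,
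$$\frac{\phi_1}{v_j}=\frac{\Phi*\sigma_j}{d_1}+\frac{(M_1v)_j}{v_j}+o(1),\qquad
\frac{\phi_2}{v'_j}=\frac{\Phi*\sigma_j}{d_2}+\frac{(M_2v')_j}{v'_j}+o(1),$$
and $\Phi*\sigma_j\to+\infty$. So $d_2>d_1$ would give \eqref{forb}. By symmetry, $d_1=d_2=:d$.

For a matrix $M$ with positive off-diagonal entries, let $s(M)$ be its Perron eigenvalue, that is, the eigenvalue with a positive eigenvector. Let $Z=\operatorname{diag}(z_1,\dots,z_n)$ be real, and take for $v,v'$ the Perron vectors of $M_1-Z$ and $M_2-Z$. The singular terms above are now identical, so $s(M_2-Z)<s(M_1-Z)$ would give \eqref{forb}. By symmetry,
\begin{equation}\label{perron}
s(M_1-Z)=s(M_2-Z)\quad\text{for every real diagonal }Z .
\end{equation}

We deduce by induction on $n$ that $\det(Z-M_1)=\det(Z-M_2)$ for all $Z$; compare \cite{DDZ}. The case $n=1$ is \eqref{perron}. For $n>1$ write
$$M_i=\begin{pmatrix}M_i'&b_i\\ c_i^T&e_i\end{pmatrix},\qquad Z'=\operatorname{diag}(z_1,\dots,z_{n-1}).$$
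If $z_1,\dots,z_{n-1}$ are large, the vector $w_i=(Z'-M_i')^{-1}b_i$ is positive. For $z_n=e_i+c_i\cdot w_i$, the vector $(w_i,1)$ is a positive null vector of $M_i-Z$, so $s(M_i-Z)=0$. Since $s(M_i-Z)$ is strictly decreasing in $z_n$, \eqref{perron} gives $e_1+c_1\cdot w_1=e_2+c_2\cdot w_2$. The Schur formula
$$\det(Z-M_i)=\det(Z'-M_i')\,(z_n-e_i-c_i\cdot w_i)$$
and the induction hypothesis show that the two polynomials agree on an open set, hence everywhere. Comparing coefficients, $M_1$ and $M_2$ have the same principal minors. In particular, the minors of orders one and two give
\begin{equation}\label{two}
G_1(x,y)G_1(y,x)=G_2(x,y)G_2(y,x),\qquad x\ne y\ \text{ in }U .
\end{equation}

\step{3}{Points on a closed curve satisfy Loewy's rank condition.}

Let $\Gamma\subset U$ be a smooth simple closed curve. Let $n$ be large and odd, and let $x_j$, $j\in\mathbb Z/n\mathbb Z$, divide $\Gamma$ into arcs of equal length $\delta$. Then $|x_j-x_{j\pm1}|\le\delta$, while $|x_j-x_k|\ge3\delta/2$ for $k\notin\{j,j\pm1\}$. We claim that
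\begin{equation}\label{near}
G_1(x_j,x_{j\pm1})>G_1(x_j,x_k),\qquad k\notin\{j,j\pm1\}.
\end{equation}
We use \eqref{green} and the uniform continuity of $H_1$ on $\Gamma\times\Gamma$. If $|x_j-x_k|\le\sqrt\delta$, the difference of the two sides is at least $(2\pi d)^{-1}\log(3/2)-o(1)$. Otherwise it is at least $(4\pi d)^{-1}\log(1/\delta)-O(1)$. This proves \eqref{near}.

Partition the indices into sets $X,Y$ with at least two elements each. As $n$ is odd, one of the sets, say $X$, contains two consecutive indices. Let $j,j+1,\dots,k$ be the maximal run in $X$ containing them. The indices $j-1$ and $k+1$ belong to $Y$, and they are distinct because $|Y|\ge2$. Moreover, $k+1$ is not a neighbour of $j$, and $j-1$ is not a neighbour of $k$. By \eqref{near},
$$G_1(x_j,x_{j-1})\,G_1(x_k,x_{k+1})>G_1(x_j,x_{k+1})\,G_1(x_k,x_{j-1}).$$
So $M_1[X,Y]$ has rank at least $2$. The matrix $M_1$ is irreducible, and Loewy's theorem applies to $M_1,M_2$.

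\step{4}{One orientation is valid throughout $U$.}

For distinct $x,y,z\in U$ put $\Theta_i(x,y,z)=G_i(x,y)G_i(y,z)G_i(z,x)$. Such products are unchanged by diagonal similarity, and their orientation is reversed by transposition. Suppose that there are two triples with
$$\Theta_2(x,y,z)\ne\Theta_1(x,y,z),\qquad \Theta_2(x',y',z')\ne\Theta_1(z',y',x').$$
By continuity we may assume that the six points are distinct. Since $U$ is a connected open subset of the plane, they lie on a smooth simple closed curve in $U$. For large odd $n$, the nearest points of the subdivision in Step 3 satisfy the same two inequalities. This contradicts Loewy's theorem.

Hence, after replacing $A_1$ and $G_1$ by their adjoints if necessary, $\Theta_1=\Theta_2$ on all triples. The ratio $c=G_2/G_1$ extends to a positive continuous function on $U\times U$, equal to $1$ on the diagonal. It satisfies $c(x,y)c(y,z)c(z,x)=1$, and $c(x,y)c(y,x)=1$ by \eqref{two}. Fixing $x_0\in U$ and setting $g=c(\cdot,x_0)$, we get $c(x,y)=g(x)/g(y)$. Thus
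\begin{equation}\label{gauge}
G_2(gf)=g\,G_1f\quad\text{in }U,\qquad\text{for }f\in L^2\text{ with compact support in }U .
\end{equation}

\step{5}{The function $g$ is constant.}

Whether or not we have passed to the adjoint, $G_i^{-1}=-d\Delta+C_i$ with $C_i$ bounded on $L^2(\Omega_i)$. Recall that in the plane $H^2_{loc}$ is an algebra of continuous functions. Taking $f\ge0$, $f\neq0$ in \eqref{gauge} shows that $g\in H^2_{loc}(U)$. For $\zeta\in C_c^\infty(U)$ and a unit vector $e$, put
\begin{equation}\label{osc}
u_k=\zeta\exp(\mathrm{i}k\,e\cdot x),\qquad f_k=-d\Delta u_k,\qquad\text{so that}\qquad G_if_k=u_k-G_iC_iu_k .
\end{equation}
Let
$$w_k=-d\Delta(gu_k)-gf_k=-d\,(2\nabla g\cdot\nabla u_k+u_k\Delta g).$$
By \eqref{gauge} and \eqref{osc},
$$G_2w_k=g\,G_1C_1u_k-G_2C_2(gu_k)\quad\text{in }U,$$
and the right-hand side is bounded in $H^2_{loc}(U)$. Also $w_k/k\rightharpoonup0$ in $L^2$, so $\|G_2w_k\|_{L^2(\Omega_2)}=o(k)$ by compactness. The identity $w_k=-d\Delta G_2w_k+C_2G_2w_k$, used on the support of $\zeta$, gives $\|w_k\|_{L^2}=o(k)$. But $\|w_k\|_{L^2}/k\to2d\,\|\zeta\,e\cdot\nabla g\|_{L^2}$. As $\zeta$ and $e$ are arbitrary and $U$ is connected, $g$ is constant. Therefore $G_1=G_2$ on $U\times U$. \hfill$\Box$

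\medskip\noindent
{\it Proof of Theorem \ref{T1}.} If (i) holds, Proposition \ref{P} with $U=\Omega$ gives $G_2=G_1$ or $G_2=G_1^*$, which is (ii). Suppose that $A_2=A_1^*$, and let $\Psi_i$ be the principal eigenfunction of $A_i+\gamma'\chi_\omega$. Then
$$\lambda^\omega_{\gamma'}(A_1)\langle\Psi_1,\Psi_2\rangle=\langle(A_1+\gamma'\chi_\omega)\Psi_1,\Psi_2\rangle=\lambda^\omega_{\gamma'}(A_2)\langle\Psi_1,\Psi_2\rangle ,$$
and $\langle\Psi_1,\Psi_2\rangle>0$. So (ii) implies (iii). Clearly (iii) implies (i). \hfill$\Box$

\rem The hypothesis of indistinguishability was used only for finite unions of dyadic squares. A fixed countable list of trials is therefore enough in Theorems \ref{T1} and \ref{T2}.

\section{Trials confined to a subregion}

We now prove Theorem \ref{T2}. By Proposition \ref{P}, $d_1=d_2=d$ and, after replacing $A_1$ by $A_1^*$ if necessary,
\begin{equation}\label{same}
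G_1f=G_2f\quad\text{and}\quad G_1^*f=G_2^*f\quad\text{in }U,\qquad\text{for all }f\in L^2(U).
\end{equation}
We must show that $\Omega_1=\Omega_2$ and $G_1=G_2$. To treat both alternatives together, write
$$G_i^{-1}=P_i-W_i,\qquad P_i=-d\Delta+V_i,\qquad V_i=a_i-\mu+\gamma\chi_U,$$
where $W_i$ has the kernel $b_i(x)\kappa_i(x,y)q_i(y)$. One of the weights $b_i,q_i$ is the function $c_0K$ of the model, and the other is $1$. Both are continuous and positive on $\overline\Omega_i$. The kernel $\kappa_i$ satisfies (A3), a condition which is symmetric in the two variables.

The principal eigenfunction $\Psi$ of $A_i+\gamma\chi_U$ satisfies $P_i\Psi\ge(\lambda^U_\gamma(A_i)-\mu)\Psi$. By Lemmas \ref{L1} and \ref{L2}, applied with $B=0$, the self-adjoint operator $N_i=P_i^{-1}$ exists and has a strictly positive kernel.

\step{1}{A factorization.}

We omit the index $i$. The identities $G=N+NWG=N+GWN$ give
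\begin{equation}\label{T}
G=N+NTN,\qquad T=W+WGW .
\end{equation}
The kernel of $T$ is $b(x)\tau(x,y)q(y)$, where
$$\tau(x,y)=\kappa(x,y)+\big\langle\kappa(x,\cdot)\,q,\ G\big(b\,\kappa(\cdot,y)\big)\big\rangle .$$
The maps $x\mapsto\kappa(x,\cdot)$ and $y\mapsto\kappa(\cdot,y)$ are real-analytic from $\R^2$ into $L^2(\Omega)$. So $\tau$ is positive and real-analytic on $\R^2\times\R^2$.

It is also nondegenerate. Let $w$ have compact support, and assume $\int\tau(\cdot,y)w(y)\,dy\equiv0$. Put $F=\int\kappa(\cdot,y)w(y)\,dy$ and $v=G(bF)$. The assumption reads
$$\int\kappa(\cdot,y)\,(w+\chi_\Omega qv)(y)\,dy\equiv0,$$
so $w=-\chi_\Omega qv$ by (A3). Then $(P-W)v=bF=-Wv$, that is, $Pv=0$. Hence $v=0$ and $w=0$. The same argument applies to the transposed kernel.

\step{2}{The data inside $U$.}

Applying $-d\Delta$ to the first identity in \eqref{same}, we get
$$(V_1-V_2)\,G_1f=W_1G_1f-W_2G_2f\quad\text{in }U .$$
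Take $f=f_k$ from \eqref{osc}. Since $u_k\rightharpoonup0$ and $G_i,W_i$ are compact, both $G_if_k-u_k$ and $W_iG_if_k$ tend to $0$ in $L^2$. Thus $(V_1-V_2)\zeta=0$ for every $\zeta\in C_c^\infty(U)$, and $V_1=V_2$ in $U$.

We may now apply the common differential expression $-d\Delta+V_1$ to \eqref{same}. By \eqref{T},
\begin{equation}\label{TN}
T_1N_1f=T_2N_2f\quad\text{and}\quad T_1^*N_1f=T_2^*N_2f\quad\text{in }U,\qquad f\in L^2(U).
\end{equation}
For $v\in C_c^\infty(U)$ and $f=P_1v=P_2v$ we have $N_1f=N_2f=v$. So the kernels of $T_1$ and $T_2$ agree on $U\times U$. Consequently the analytic function $\varrho=\tau_2/\tau_1$ satisfies, for fixed $x_0\in U$,
$$\varrho(x,y)\,\varrho(x_0,x_0)=\varrho(x,x_0)\,\varrho(x_0,y)$$
on $U\times U$, and therefore on $\R^2\times\R^2$. Thus $\varrho$ is a positive continuous function of $x$ times a positive continuous function of $y$. We absorb these factors into $b_2$ and $q_2$, and move a constant from one weight to the other. After this change of notation,
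$$T_i\ \text{ has the kernel }\ b_i(x)\tau(x,y)q_i(y),\qquad \tau=\tau_1,\qquad b_1=b_2,\quad q_1=q_2\quad\text{in }U .$$

\step{3}{The habitats coincide.}

Extend $q_iN_if$ by zero outside $\Omega_i$. The first identity in \eqref{TN} says that
$$\int\tau(x,y)\,(q_1N_1f-q_2N_2f)(y)\,dy=0$$
for $x\in U$. By analyticity this holds for all $x\in\R^2$. By nondegeneracy,
\begin{equation}\label{qN}
q_1N_1f=q_2N_2f\quad\text{a.e. in }\R^2,\qquad f\in L^2(U).
\end{equation}
For $f=\chi_U$, the function $q_iN_if$ is positive on $\Omega_i$ and zero outside. The two smooth domains thus differ by a null set, so $\Omega_1=\Omega_2=:\Omega$.

\step{4}{The coefficients coincide.}

Put $\theta=q_2/q_1$ and $u_0=N_2\chi_U>0$. Then $\theta=1$ in $U$, and $\theta=N_1\chi_U/u_0\in W^{2,4}_{loc}(\Omega)\subset C^1(\Omega)$. Let $f\in L^\infty(U)$ and $u=N_2f$. By \eqref{qN}, $P_1(\theta u)=f=\theta f=\theta P_2u$. Expanding,
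\begin{equation}\label{theta}
-2d\,\nabla\theta\cdot\nabla u+\big(-d\Delta\theta+(V_1-V_2)\theta\big)u=0\quad\text{a.e. in }\Omega .
\end{equation}
The same equation holds for $u_0$. Eliminating the zero order term gives $\nabla\theta\cdot\nabla(u/u_0)=0$, and by continuity this is true at every point of $\Omega$.

Suppose that $e=\nabla\theta(x_*)\ne0$ at some $x_*\in\Omega$. By interior elliptic estimates, the functional
$$f\mapsto e\cdot\nabla(N_2f/u_0)(x_*)$$
is continuous on $L^4(\Omega)$, so it is represented by some $\xi\in L^{4/3}(\Omega)$. We have just shown that $\xi=0$ in $U$. Moreover,
\begin{equation}\label{dipole}
\int_\Omega\xi\,P_2v\,dx=e\cdot\nabla(v/u_0)(x_*),\qquad v\in C_c^\infty(\Omega).
\end{equation}
Hence $d\Delta\xi=V_2\xi$ in the connected set $\Omega\setminus\{x_*\}$, and $\xi\in H^2_{loc}$ there by elliptic regularity. An $H^2_{loc}$ function with $|\Delta\xi|\le C|\xi|$ in a connected open set is zero as soon as it vanishes on a nonempty open subset \cite[Section 17.2]{Hor}. So $\xi=0$. This contradicts \eqref{dipole}, if we choose $v(x_*)=0$ and $\nabla v(x_*)=e$.

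Therefore $\theta\equiv1$. That is, $q_1=q_2$, and \eqref{theta} with $u=u_0$ gives $V_1=V_2$. Hence $N_1=N_2$. Repeating Step 3 with the second identity in \eqref{TN}, we obtain $b_1N_1\chi_U=b_2N_1\chi_U$, so $b_1=b_2$. Thus $T_1=T_2$, and $G_1=G_2$ by \eqref{T}. \hfill$\Box$

\rem If the prey equilibrium $K_1$ of the first model is not real-analytic in $\Omega$, the conclusion of Theorem \ref{T2} is simply $A_2=A_1$. Indeed, $A_2=A_1^*$ would make $K_1(y)$ a constant multiple of $\kappa_2(x,y)/\kappa_1(y,x)$ for each fixed $x$.

\section{Models that cannot be told apart}

We prove Theorem \ref{T3}. The idea is to prescribe the inverse of the operator so that the two sides of certain annuli do not interact. The direction of dispersal can then be reversed on one side only.

Let $D$ be centred at the origin. Choose $n+1$ concentric annuli $S_j=\{r_j<|x|<r_j'\}\subset D$, with $r_j>0$ and disjoint closures. Choose $\varepsilon$ so small that a disc of radius $\varepsilon$ meets at most one of them. Every $\omega\in\mathcal O$ then misses some $S_j$.

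Take smooth radial functions $\iota_j,o_j$ with values in $[0,1]$ and disjoint supports, such that $\iota_j=1$ for $|x|\le r_j$ and $o_j=1$ for $|x|\ge r_j'$. The function
$$c(x,y)=\prod_j\big(1-\iota_j(x)o_j(y)-o_j(x)\iota_j(y)\big)$$
is symmetric and equals $1$ near the diagonal. It vanishes if $x$ and $y$ are on opposite sides of some $S_j$, and it does not depend on $x$ for $x$ near $\partial\Omega$. For $k=1,2$ let
$$\alpha_k(x,y)=f_k(x)g_k(y)-g_k(x)f_k(y),$$
where $f_k,g_k\in C_c^\infty(\Omega)$ are linearly independent and have mean zero. We take $f_1,g_1$ supported in the disc enclosed by all the annuli, and $f_2,g_2$ supported outside $\overline D$.

Let $a>3|\Omega|$ be a constant, $P=-\Delta+a$ with Neumann conditions, and $N=P^{-1}$. Define operators $L_\pm$ by the kernels
$$L_\pm(x,y)=c(x,y)N(x,y)+\alpha_1(x,y)\pm\alpha_2(x,y).$$
The kernel $E_\pm=L_\pm-N$ is smooth on $\overline\Omega\times\overline\Omega$ and satisfies the Neumann condition in each variable. Hence $L_\pm=N+NT_\pm N$, where $T_\pm$ has the smooth kernel $P_xP_yE_\pm$.

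At a fixed distance from the diagonal, $N(x,y)$ and its derivatives decay faster than any power of $a$ as $a\to\infty$, by the Gaussian bounds for the Neumann heat kernel. Choosing $a$ large and then $f_1,f_2$ small, we make the kernels of $T_\pm$ as small as we wish in the uniform norm. By a Neumann series,
$$Q_\pm:=L_\pm^{-1}=P-T_\pm(I+NT_\pm)^{-1},$$
and the last term has a smooth kernel $w_\pm$ with $|w_\pm|\le1$. In particular, $\langle Q_\pm\psi,\psi\rangle\ge(a-|\Omega|)\|\psi\|_{L^2}^2$.

For $s\ge2$ consider the models with $d=c_0=1$ and $r=\rho=1$, so that $K=1$, and with the positive kernels $\kappa_\pm=s+w_\pm$. Their operators are
$$A_\pm\psi=Q_\pm\psi-s\int_\Omega\psi\,dx .$$
We have $A_-\ne A_+$ because $\alpha_2\ne0$, and $A_-\ne A_+^*$ because $\alpha_1\neq0$.

Fix $\omega$. By Lemma \ref{L2} with the test function $1$, the eigenvalue $\lambda^\omega_\gamma(A_\pm)$ is positive for $s=2$ and negative for large $s$. It is continuous in $s$, by the same lemma with the eigenfunction as test function. When it vanishes, the eigenfunction is a multiple of $(Q_\pm+\gamma\chi_\omega)^{-1}1$, and integration gives $sF_\pm(\omega)=1$, where
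$$F_\pm(\omega)=\langle1,(Q_\pm+\gamma\chi_\omega)^{-1}1\rangle .$$
Hence $\lambda^\omega_\gamma(A_\pm)$ has the sign of $1/F_\pm(\omega)-s$.

It remains to compare $F_+$ and $F_-$. Since $f_k,g_k$ have mean zero, the four functions $L_\pm1$ and $L_\pm^*1$ are equal to one function $\ell$. Let $L^\omega_\pm$ be the compression of $L_\pm$ to $L^2(\omega)$. Its quadratic form is nonnegative, so $I+\gamma L^\omega_\pm$ is invertible. The function $y=(Q_\pm+\gamma\chi_\omega)^{-1}1$ solves $y=\ell-\gamma L_\pm(\chi_\omega y)$, whence
$$F_\pm(\omega)=\langle1,\ell\rangle-\gamma\big\langle\ell,(I+\gamma L_\pm^\omega)^{-1}\ell\big\rangle_{L^2(\omega)} .$$
If $\omega$ misses $S_j$, then $L^\omega_\pm$ is block diagonal with respect to the parts of $\omega$ inside and outside $S_j$. The inner blocks of $L_+^\omega$ and $L_-^\omega$ are equal, and the outer blocks are adjoint to each other. A real operator and its adjoint have the same quadratic form, so $F_+(\omega)=F_-(\omega)$ for all $\omega\in\mathcal O$.

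Finally, $2<1/F_\pm(\emptyset)<1/F_\pm(\omega_0)$ by the strict monotonicity in Lemma \ref{L2}. Any $s$ strictly between the last two numbers gives the required models. \hfill$\Box$

\rem The analogue of Theorem \ref{T1} on an interval is false. On $(-1,1)$, take $c_0K=1$ and a kernel supported in $(-1,0)^2\cup(0,1)^2$ which is nonsymmetric on each square. Let $\Psi$ be the principal eigenfunction for some $\omega$, with eigenvalue $\lambda$. Since $\Psi(0)>0$, the number $\lambda$ lies below the principal eigenvalue on $(0,1)$ with a Dirichlet condition at $0$. So the adjoint equation on $(0,1)$, with the same $\lambda$, has a positive solution $\Psi^*$ with $\Psi^*(0)=\Psi(0)$ and $(\Psi^*)'(1)=0$. Green's formula gives $(\Psi^*)'(0)=\Psi'(0)$. Joining $\Psi$ on the left to $\Psi^*$ on the right, we see that transposing the kernel on the right square alone preserves every $\lambda^\omega_\gamma$. In the plane, the closed curves of Section 2 rule this out.

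\section{Final remarks}

Under (A1), (A2) and \eqref{H}, the family of eradicating regions of a planar habitat contains the whole linearized predator dynamics, except for the overall direction of dispersal. Under (A3), the part of this family that lies in one trial area already contains it. Both statements apply equally to the SIR reading of \eqref{sys}, where a trial is a regional campaign of treatment or isolation.

The results concern the operator \eqref{A}. They identify the product $c_0KB$, and not its separate factors or the prey parameters $d_0,r,\rho$. They are uniqueness theorems for exact outcomes of infinitely many trials, and we give no stability estimate. Since the proofs use analytic continuation, reconstruction from noisy outcomes should be expected to be ill-conditioned.

Theorem \ref{T2} does not cover local predation or compactly supported kernels. For these, Proposition \ref{P} still gives the Green function on $U\times U$ up to transposition. In CASE 1 the remaining question is a Calder\'on problem with partial data. For compactly supported convolution kernels we do not know whether a small trial area is enough.

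\section{Appendix}

Let $A$ be the operator \eqref{A}, under (A1) and (A2), and let $m\in L^\infty(\Omega)$. By the Krein--Rutman theorem, $A+m$ has exactly one eigenvalue $\lambda(m)$ with a positive eigenfunction $\Psi$. This eigenfunction is continuous and strictly positive on $\overline\Omega$; see \cite[Lemma 1 and the remark after it]{ACD}.

\begin{lemma}\label{L1}
If $\lambda(m)>0$, then $G=(A+m)^{-1}$ is bounded from $L^2(\Omega)$ into $H^2(\Omega)$, hence compact into $C(\overline\Omega)$. It has a kernel with a positive lower bound, and $G(x,y)-\Phi(x-y)/d$ extends continuously to $\Omega\times\Omega$.
\end{lemma}

\noindent{\it Proof.} Take $s>\|a+m\|_{L^\infty}$, and let $N=(-d\Delta+s)^{-1}$ with Neumann conditions. The stated properties are classical for $N$. The operator $C=s-a-m+c_0KB$ is positive and bounded on $L^2(\Omega)$, and $A+m=N^{-1}-C$.

Since $NC\Psi=\Psi-\lambda(m)N\Psi$, \eqref{CW} gives $\operatorname{spr}(NC)<1$ on $C(\overline\Omega)$. The same is true on $L^2(\Omega)$, because $NC$ is compact there and its eigenfunctions for nonzero eigenvalues are continuous. Thus $G=\sum_{j\ge0}(NC)^jN$ is a positive operator, and
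$$G=N+N(C+CGC)N .$$
The last term has the nonnegative kernel $\langle N(x,\cdot),(C+CGC)N(\cdot,y)\rangle$. This kernel is continuous, since $x\mapsto N(x,\cdot)$ is continuous from $\overline\Omega$ into $L^2(\Omega)$. \hfill$\Box$

\begin{lemma}\label{L2}
Let $\varphi\in D(A)$ be strictly positive on $\overline\Omega$. If $(A+m)\varphi\ge t\varphi$, then $\lambda(m)\ge t$, with strict inequality unless $(A+m)\varphi=t\varphi$. The same holds with the inequalities reversed. In particular, $\lambda(m)<\lambda(m')$ if $m\le m'$ and $m\ne m'$.
\end{lemma}

\noindent{\it Proof.} Adding a constant to $m$, we may assume that $t>0$ and $\lambda(m)>0$. Let $G=(A+m)^{-1}$. By \eqref{CW} applied to $\Psi$, $\operatorname{spr}G=1/\lambda(m)$. With $f=(A+m-t)\varphi$ we have $tG\varphi=\varphi-Gf$. If $f$ has one sign and $f\ne0$, then $Gf$ has that sign and is bounded away from zero, by Lemma \ref{L1}. The first two assertions now follow from \eqref{CW}. For the last one, test $A+m'$ with the eigenfunction of $A+m$. \hfill$\Box$

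\begin{lemma}\label{L3}
If $\lambda:=\lambda^\omega_\gamma(A)<0$, then the solution of \eqref{sys} does not satisfy $p(\cdot,t)\to0$ in $L^\infty(\Omega)$.
\end{lemma}

\noindent{\it Proof.} Assume that it does. Fix a small $\varepsilon>0$, and then $\delta>0$ with $\delta\le\varepsilon\rho K$ and $\delta<\operatorname{ess\,inf}r$. For large $t$ we have $Bp\le\delta$, so $h$ is a positive supersolution of the logistic equation with growth rate $r-\delta$. The function $(1-\varepsilon)K$ is a stationary subsolution of that equation, whose positive solutions converge uniformly to its unique positive equilibrium \cite{CC}. Hence $h\ge(1-2\varepsilon)K$ for $t\ge t_0$, with some $t_0>0$.

Let $\Psi$ be the principal eigenfunction. As $B\Psi$ is bounded by a multiple of $\Psi$, for small $\varepsilon$ the function $z=e^{|\lambda|t/2}\Psi$ satisfies
$$\partial_tz-d\Delta z+(a+\gamma\chi_\omega)z-(1-2\varepsilon)c_0KBz=\tfrac12\lambda z+2\varepsilon c_0KBz\le0 .$$
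The function $p(\cdot,t_0)$ has a positive lower bound. By comparison, $p$ stays above a positive multiple of $z$ for $t\ge t_0$, which is a contradiction. \hfill$\Box$

\end{document}
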